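# How Many Solution Operations Does Probabilistic Inference Need, And Must They Be Ambiguous?

Claude

*Autonomous unpublished manuscript*

## Abstract

A probability algebra has product, inverse and solution (division), but no addition. Xiang, Beddoes and Poole simulated each addition by a solution, and traced the failures of finite totally ordered algebras to that operation. Here the formula is allowed to vary, provided it stays exact for real inputs strictly between 0 and 1. In any binary Bayesian network, one solution suffices for a marginal probability and two for a conditional probability. Three suffice for any rational calculation of a probability. Each bound is attained, and the length grows only by a constant factor when intermediate results are reused.

We then show that exactly $3^{\lfloor n/2\rfloor-2}$ of the $2^{n-3}$ algebras of size $n\ge4$ allow an exact formula, possibly long and with auxiliary inputs, to return any prescribed table of single values. In the other algebras, no formula places rare but conclusive evidence on the correct side of the scale in both directions.

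## 1 Introduction

This work starts from the study by Xiang, Beddoes and Poole [Xiang 89] of finite totally ordered algebras for the probabilistic logic of [Aleliunas 88]. They classified these algebras and found two defects. A solution may ignore its denominator (*denominator-indifference*), or it may return a range of values (*ambiguity-generation*). Their rule for reasoning by $k$ cases uses $k-1$ solutions, and they count nine solutions for one query in a network of four nodes. They examined changes of size, of algebra and of priors, and found no remedy.

They also noticed that two formulas which agree on real numbers can disagree in a finite algebra. So the formula is a further design choice. We ask two questions about it.

**Q1** Among all formulas that are exact for real probabilities, how few solutions are enough?

**Q2** In which finite algebras can such a formula avoid the two defects?

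Theorems 1 and 2 and proposition 1 answer Q1. Theorem 3 determines the algebras in which the output can be prescribed freely. Theorem 4 treats both questions together in the algebra with the fewest idempotents.

Several earlier ideas are close. The definability of sums from product, division and $1-x$ is familiar in fuzzy logic [Esteva 00]. When addition is available, all divisions in a circuit can be moved to the output [Strassen 73]. The effect of forbidding subtraction is studied in [Fomin 16]. These results do not bound the number of divisions when addition itself must be simulated. Our main tool is a sign variant of the identity with which Julia Robinson defined addition from multiplication and successor [Robinson 49]. We use it to turn three summands into two, as a carry-save adder does. Lemma 4 adapts the universal-algebraic notion of independence [Grätzer 69].

## 2 Algebras and derivations

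### 2.1 The finite algebras

We write a *legal finite totally ordered probability algebra* (legal FTOPA) of size $n\ge3$ as $P=\{0,1,\ldots,N\}$, where $N=n-1$. The integer $k$ stands for the value $e_{n-k}$ of [Xiang 89]. Thus $N$ means certain, and $1$ is the smallest non-zero value. Put $P^\circ=\{1,\ldots,N-1\}$.

By theorem 1 of [Xiang 89], such an algebra is determined by its set $I$ of idempotents, which may be any subset of $P$ containing $0$, $1$ and $N$. The inverse is $i[x]=N-x$, and

$$x*y=\begin{cases}\max(l,\,x+y-r)&\text{if } x,y\in[l,r]\text{ for consecutive } l<r \text{ in } I,\\ \min(x,y)&\text{otherwise.}\end{cases}$$

The algebra with $I=\{0,1,N\}$ is called $M_{n,3}$.

The following facts are used freely. The product is commutative, associative and order preserving, with unit $N$ and no zero divisors. If $x\le y$, then $z*y=x$ for some $z$. If $c\in I$ and $x\le c\le y$, then $x*y=x$.

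### 2.2 Operations on ranges

A *range* is a non-empty interval of $P$. As in [Xiang 89], product and inverse act on ranges elementwise, and

$$X/Y=\{z : z*y\in X\text{ for some }y\in Y\}.$$

Raising a factor by one raises a product by at most one. Hence $X*Y$ is a range, and

$$X/Y=\{z: z*\min Y\le\max X,\ \ z*\max Y\ge\min X\}.$$

This is a range if $\min X\le\max Y$, and is empty otherwise.

### 2.3 Valid derivations

**Definition 1** *A* **derivation** *is a finite sequence of steps. Each step is an input, or a product, inverse or solution of earlier steps. Besides the main inputs $x_1,\ldots,x_m$ there may be* **auxiliary** *inputs.*

*Let $\Omega\subseteq(0,1)^m$ be open and non-empty. Read the three operations as real multiplication, $1-x$ and division. The derivation is* **valid** *for $f:\Omega\to[0,1]$ if, for all $x\in\Omega$ and all auxiliary values in $(0,1)$, every solution $s/t$ has $s\le t$ and $t>0$, and the last step equals $f(x)$.*

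Validity thus means exactness for real probabilities. It does not mean derivability from Aleliunas's axioms.

To run a derivation in $P$, we give each auxiliary input a value in $P^\circ$, chosen once for all runs, and apply the operations on ranges. If no step is empty, the derivation *returns* its last range.

A step is *plain* if it is obtained from the inputs without any solution. Its real value is a polynomial that lies in $(0,1)$ on the whole open cube. We abbreviate

$$x\vee y=i[\,i[x]*i[y]\,],$$

whose real value is $x+y-xy$.

## 3 Bayes theorem and reasoning by cases with few solutions

All values in this section are real.

### 3.1 Upper bounds

Define

$$R(z,x,y)=z^2(1-xy),\qquad S(z,x,y)=(xz)\vee(yz),$$

$$Q(z,x,y)=(xy)\vee\frac{S(z,x,y)}{R(z,x,y)}.$$

Neither $R$ nor $S$ uses a solution, and $Q$ uses one.

**Lemma 1** *For $w,x,y,z\in(0,1)$,*

$$z(z-x-y)=R(z,x,y)-S(z,x,y), \tag{1}$$

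$$z(w+x+y)=z\,(w\vee xy)+S(z,x,y)\qquad\text{if } z=1-w, \tag{2}$$

$$(x+y)/z=Q(z,x,y)\qquad\text{if } x+y\le z. \tag{3}$$

*In (3) we have $0<S\le R$.*

Proof:

We have $S=z(x+y)-xyz^2$. This gives (1), which is the variant of Robinson's identity. If $z=1-w$, then $w\vee xy=w+xyz$, which gives (2). If $x+y\le z$, then $S\le R$ by (1), and

$$Q=xy+(1-xy)S/R=xy+S/z^2=(x+y)/z. \qquad\square$$

**Theorem 1** *Let $f:\Omega\to[0,1]$ be computed from the $x_j$ and $1-x_j$ by an arithmetic circuit with $s$ gates, inputs included, in which no divisor vanishes on $\Omega$. Then $f$ has a valid derivation with $O(s)$ steps, no auxiliary inputs, and at most*

1. *one solution, if the circuit uses only $+$ and $\times$;*
2. *two solutions, if it uses only $+$, $\times$ and $\div$;*
3. *three solutions, if it also uses subtraction.*

Proof:

(1) We represent each gate by three plain steps $a,b,q$ such that its value is $(a+b)/q$. This sum and quotient are not carried out. An input $\ell$ of the circuit is $(\ell^3+\ell^2(1-\ell))/\ell$.

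The sum or product of two represented gates is a sum of four plain steps over a plain denominator. Call three of the summands $w,x,y$, and multiply the numerator and denominator by $1-w$. By (2), the number of summands falls by one, and everything stays plain. A second application leaves two summands. So each gate costs a bounded number of steps.

At the output $a+b\le q$, because $f\le1$. By (3), $f=Q(q,a,b)$.

(2) Carry a numerator and a denominator through the circuit, starting from $\ell=\ell^2/\ell$. This gives $f=F/G$, where $F$ and $G$ have circuits of size $O(s)$ over $+$ and $\times$. Represent them as in part (1) and clear the plain denominators. Then

$$f=\frac{a+b}{a'+b'}$$

with $a,b,a',b'$ plain. Multiply all four by $x_1(1-x_1)\le1/4$, so that $a'+b'<1$. One solution gives

$$z=a'\vee(b'/i[a'])=a'+b',$$

and a second gives $f=Q(z,a,b)$.

(3) In the same way $f=F/G$, where $F$ and $G$ have circuits of size $O(s)$ over $+,-,\times$, and $G$ does not vanish on $\Omega$. Passing to $FG/G^2$ makes the denominator positive.

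Now represent each gate as $(a-b)/q$ with $a,b,q$ plain. An input is $(\ell-\ell(1-\ell))/\ell$. A sum, difference or product of represented gates has the form $(a+a'-b-b')/q$ with all five steps plain. Put $r=R(a,b,b')$ and $t=S(a,b,b')$. Two uses of (1) give

$$at\,(a+a'-b-b')=t\,(r+aa'-t)=S(t,r,aa')-R(t,r,aa').$$

This restores the required form, with denominator $atq$.

At the end we have $f=(a-b)/(a'-b')$, with all four steps plain, $a'>b'$ and $0\le a-b\le a'-b'$. Hence

$$f=\big(a*i[b/a]\big)\,/\,\big(a'*i[b'/a']\big). \qquad\square$$

By part (1), reasoning by any number of cases takes one solution. Part (2) applies to any circuit for a conditional probability in a binary Bayesian network, such as one produced by variable elimination, as long as it does not subtract. Part (3) applies to every function that has a valid derivation.

### 3.2 Lower bounds

For the lower bounds we fix all auxiliary inputs at $1/2$. Call a non-zero polynomial *topped* if one of its monomials is divisible by all the others.

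**Lemma 2** *If $f$ has a valid derivation with no solution, it is a topped polynomial. If it has one with at most one solution, its denominator in lowest terms is topped.*

Proof:

Let $g$ have degree $d_j$ in $x_j$. Then $g$ is topped iff the coefficient of $\prod_j x_j^{d_j}$ is non-zero. This coefficient is multiplicative in $g$, so a product is topped iff both factors are. If a plain step $g$ is topped, so is $1-g$. Hence all plain steps are topped.

If the only solution is $B/A$, then $f$ is a polynomial in the inputs and $B/A$. Its reduced denominator divides a power of the plain step $A$, and is therefore topped. □

**Theorem 2** *Take a Bayesian network of binary nodes, with one input for each node and each configuration of its parents, and let $\Omega$ be the open cube. Let $E$ assign values to some observed nodes, and let $V$ be an unobserved node. The least number of solutions in a valid derivation of $f=p(V|E)$ is*

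- *2, if $f$ depends on the table of some observed node;*
- *1, if it does not, and $V$ has an unobserved parent;*
- *0, otherwise.*

Proof:

Two solutions suffice by theorem 1. Inverses are not counted, so for each observed node $W$ we may take as inputs the probabilities $z_\pi$ of its observed value given the parent configurations $\pi$.

Suppose $f=p(V\&E)/p(E)$ depends on the table of $W$. Both polynomials are linear forms in the $z_\pi$, and $p(E)$ contains exactly those $z_\pi$ for which $\pi$ is consistent with $E$. There are at least two, since a single one would cancel from $f$.

A factor of such a linear form is homogeneous of degree 0 or 1 in the $z_\pi$. A common factor of degree 1 would make $f$ independent of them. So the reduced denominator is still a linear form containing two of the $z_\pi$. No monomial contains both, so it is not topped. By lemma 2, two solutions are needed.

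Suppose next that $f$ depends on no table of an observed node. In the identity $p(V\&E)=f\cdot p(E)$, substitute 1 for all the inputs of observed nodes. Then $p(E)$ becomes 1. Thus $f$ is the marginal probability of $V$ in the network with the observed nodes held fixed. By theorem 1, one solution suffices. Moreover

$$f=\sum_\pi w_\pi\, p(V|\pi),$$

where $\pi$ runs over the parent configurations of $V$ consistent with $E$. The $w_\pi$ are non-zero polynomials that do not involve the table of $V$. If all parents are observed, $f$ is an input. Otherwise there are at least two terms, so $f$ is not topped and a solution is needed. □

The third solution is needed when the inputs are joint probabilities. Let

$$a=p(A\&B),\quad b=p(A\&B\&C),\quad c=p(B),\quad d=p(B\&C).$$

Strictly positive distributions give the domain $\Omega=\{0<b<d,\ \ 0<a-b<c-d,\ \ c<1\}$.

**Proposition 1** *Every valid derivation of $p(A|B\&\overline C)=(a-b)/(c-d)$ on $\Omega$ has at least three solutions.*

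Proof:

Let $\xi=(\frac14,\frac14,\frac12,\frac12)$. For $0<\lambda<1$ and small $\epsilon>0$, the point $\xi+(\lambda\epsilon,0,\epsilon,0)$ lies in $\Omega$ and gives the value $\lambda$. So the function has no limit at $\xi$ within $\Omega$. It is enough to show that the first two solutions of any valid derivation do have limits there.

The first solution $u$ is a quotient of plain steps. Since $\xi$ lies in the open cube, $u$ has a limit in $(0,1]$. If that limit is less than 1, both operands of the second solution have limits in $(0,1)$, and we are done.

Otherwise $h=1-u$ is non-negative and tends to 0. Treat $h$ as a variable, and consider the polynomials of the form

$$h^kU(x,h),\qquad k\ge0,\quad U(\xi,0)>0.$$

They are closed under sums and products. They include $1/2$, $x_j$, $1-x_j$, $h$ and $1-h$. Since $1-st=(1-s)+s(1-t)$, induction shows that each step before the second solution has this form, as does its inverse.

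The second solution is therefore $h^kU/(h^lU')$. If $k<l$ it tends to infinity, contrary to validity. So $k\ge l$, and it has a limit. □

## 4 The two defects under a change of formula

### 4.1 Barriers

**Definition 2** *A* **barrier** *of $P$ is a value $c\in P^\circ$ such that $c$ and $i[c]$ are both idempotent.*

*Let $c$ be the largest barrier with $c\le N/2$, or $0$ if there is none. The* **classes** *of $P$ are $L=[0,c]$, $H=[N-c,N]$, and the single values strictly between them. Two ranges are* **linked** *if some class meets both.*

The classes partition $P$, except that $L$ and $H$ share a point when $c=N/2$.

**Proposition 2** *Suppose a derivation, valid or not, returns ranges on two input vectors whose corresponding entries are linked. Then the returned ranges are linked.*

Proof:

Let the ranges $X$ and $Y$ meet classes $K$ and $K'$ respectively. We show that each operation gives a result which, if non-empty, meets a class determined by $K$ and $K'$ alone. The proposition then follows by induction on the steps.

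The inverse $i[X]$ meets the class $i[K]$.

The product $X*Y$ meets $L$ if either class is $L$, and meets $H$ if both are $H$. It contains $p$ if the classes are $\{p\}$ and $H$. It contains $p*q$ if they are $\{p\}$ and $\{q\}$.

Now let $X/Y$ be non-empty, so that $\min X\le\max Y$. If $x\ge y$ for some $x\in X$ and $y\in Y$, then the intervals $X$ and $Y$ meet, and $N\in X/Y$. There are three cases.

(1) $K=L$. Choose $z$ with $z*\max Y=\min X$. As $\min X\le c$, the value $z*c$ solves the same equation. So $X/Y$ meets $L$.

(2) $K=H$. Take $x\in X\cap H$ and $y\in Y$. If $x\ge y$, then $N\in X/Y$. Otherwise $z*y=x$ for some $z$, and $z\ge x$. So $X/Y$ meets $H$.

(3) $K=\{p\}$ with $c<p<N-c$. If $K'=L$, or $K'=\{q\}$ with $q\le p$, then $N\in X/Y$. If $K'=\{q\}$ with $q>p$, then $X/Y$ contains the least solution of $z*q=p$. If $K'=H$, then $p\in X/Y$. □

So in an algebra with a barrier, no formula can turn a difference between values of $L$ into a definite change of class.

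### 4.2 Algebras without a barrier

Since $1\in I$, an algebra without a barrier has $N-1\notin I$. We first use this to separate real values from values in $P$.

**Lemma 3** *Suppose $N-1\notin I$. Let $a$ be a step with real value in $(0,1)$ and with constant value $N-1$ in $P$. Put*

$$b=a\vee a,\qquad o=\big(b*i[a/b]\big)/i[a].$$

*Then $o$ has real value $a$, and value $0$ in $P$. All the new steps are single valued in $P$.*

Proof:

Over the reals $b>a$ and $b(1-a/b)=a(1-a)$. So both solutions are permitted, and $o=a$.

In $P$ we have $b=i[1*1]=N-1$. Since $N-1$ is not idempotent, $a/b=N$. Hence $o=0/1=0$. □

**Lemma 4** *In the setting of lemma 3, let $t$ and $u$ be steps that are non-empty in $P$, and let $u$ have positive real value. Put*

$$t^\uparrow=i\big[(i[t]*o)/a\big],\qquad \langle t,u\rangle=(u*t^\uparrow)/u^\uparrow.$$

*Then $t^\uparrow$ has the real value of $t$, and value $N$ in $P$. The step $\langle t,u\rangle$ has the real value of $t$, and the range of $u$ in $P$.*

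Proof:

Over the reals, $t^\uparrow=1-(1-t)a/a=t$ and $\langle t,u\rangle=ut/u=t$. Each numerator is at most its denominator. In $P$, we have $t^\uparrow=i[0/(N-1)]=N$ and $\langle t,u\rangle=(u*N)/N=u$. □

The next lemma would be immediate in every legal FTOPA if solution were replaced by the single valued residuum of [Esteva 00], since equality tests are then definable. With ranges, proposition 2 shows that a hypothesis is needed.

**Lemma 5** *If $P$ has no barrier, then for every $g:P^m\to P$ some derivation returns the single value $g(x)$ for each $x\in P^m$.*

Proof:

All constants are available. Those in $P^\circ$ are auxiliary inputs, and $0$ and $N$ come from lemma 3.

For $j\notin I$, let $r_j$ be the least idempotent above $j$, and put $d_j=r_j-1$. The product formula gives

$$z*d_j=z-1\qquad(j\le z\le r_j). \tag{4}$$

By hypothesis, each $j\in P^\circ$ has $j\notin I$ or $N-j\notin I$.

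We construct steps $\chi_k(x)$ with value $N$ when $x=k$ and $0$ otherwise, taking $k=N,N-1,\ldots,1$ in turn. Fix $k$. Say that a step has *level* $j$ if it equals $j$ when $x=k$, and is a range within $[0,j-1]$ when $x\ne k$. The step

$$x*\prod_{h>k}i[\chi_h(x)]$$

has level $k$.

(1) Suppose $F$ has level $j\in P^\circ$. We obtain a step of level $j+1$.

If $N-j\notin I$, take $i[\,i[F]*d_{N-j}]$. By (4), the multiplication sends $N-j$ to $N-j-1$, and sends every larger value to at least $N-j$. So the new level is $j+1$.

If $j\notin I$, take $(F/d_j)*r_j$. It is non-empty because $j\le d_j$. By (4), $z*d_j\le j-1$ implies $z\le j$. If $z*d_j=j$, then $z\ge j+1$. In that case $z*r_j$ is a solution of the same equation lying in $[j+1,r_j]$, so it equals $j+1$ by (4). Again the level is $j+1$.

(2) Once $F$ has level $N$, the step $G=i[F]*1$ equals $0$ when $x=k$, and $1$ otherwise.

Suppose more generally that $G$ equals $0$ when $x=k$, and a constant $j\in P^\circ$ otherwise. If $N-j\notin I$, replace $G$ by $G\vee G$. If $j\notin I$, replace it by $(G/j)*r_j$, noting that $0/j=0$ and $j/j=[r_j,N]$. Either replacement keeps the value $0$, and raises $j$ to a larger single value. Repeat until that value is $N$, and put $\chi_k=i[G]$.

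Finally, put $\chi_0=\prod_{k\ge1}i[\chi_k]$. Since $v\vee0=v$,

$$g(x)=\bigvee_{k\in P^m} g(k)*\chi_{k_1}(x_1)*\cdots*\chi_{k_m}(x_m). \qquad\square$$

Write Bayes theorem as

$$\beta(x,y,w)=\frac{xw}{xw+y(1-w)},$$

where $x=p(E|A)$, $y=p(E|\overline A)$ and $w=p(A)$. In $P$, the likelihoods $(x,y)=(1,0)$ describe rare evidence that proves $A$. The likelihoods $(0,1)$ describe rare evidence that refutes $A$.

**Theorem 3** *For a legal FTOPA $P$ the following are equivalent, with auxiliary inputs allowed.*

1. *$P$ has no barrier.*
2. *For every $f$ with a valid derivation on some $\Omega\subseteq(0,1)^m$, and every $g:P^m\to P$, some derivation valid for $f$ on $\Omega$ returns the single value $g(x)$ for each $x\in P^m$.*
3. *For some prior $w\in P^\circ$, some derivation valid for $\beta$ returns a range wholly above $N/2$ at $(1,0,w)$, and a range wholly below $N/2$ at $(0,1,w)$.*

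Proof:

Assume 1. Let $T$ be a valid derivation of $f$, and let $U$ be the derivation of $g$ from lemma 5. Take $a$ in lemma 3 to be an auxiliary input.

In $T$, replace each solution $s/t$ in turn by $s/t^\uparrow$. Real values do not change. In $P$ each such denominator is now $N$, so no step is empty.

In $U$, replace each solution $s/t$ in turn by $(s*t^\uparrow)/t$. Ranges in $P$ do not change. The real value of this step is now that of $s$. By induction, all its solutions are permitted and all real values lie in $(0,1)$.

Apply $\langle\,,\rangle$ to the last steps of the modified $T$ and $U$. By lemma 4, this proves 2.

Statement 2 implies 3, because $\beta$ has a valid derivation by theorem 1.

If $P$ has a barrier, then $0,1\in L$, so the two inputs in 3 are linked. By proposition 2, so are the outputs. But every class lies within $[0,N/2]$ or within $[N/2,N]$, so 3 fails. □

### 4.3 Quantitative consequences

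**Corollary 1** *For $n\ge4$, exactly $3^{\lfloor n/2\rfloor-2}$ legal FTOPAs of size $n$ satisfy theorem 3. For every $n\ge3$, a uniformly chosen legal FTOPA of size $n$ has fewer than 8 classes on average.*

Proof:

There are $\lfloor n/2\rfloor-1$ pairs $\{k,N-k\}$ with $0<k<N/2$. Without a barrier, the pair with $k=1$ has one possible intersection with $I$, and each other pair has three. A middle value, if present, must lie outside $I$. This gives the count.

In a uniformly chosen algebra, each of $2,\ldots,N-1$ is idempotent independently with probability $1/2$. The $t$-th pair from the centre therefore lies between $L$ and $H$ with probability at most $(3/4)^t$. For odd $N$, the mean number of classes is less than $2+2\sum_{t\ge1}(3/4)^t=8$. For even $N$, the middle value is a barrier with probability at least $1/2$, so the mean is at most $2+\frac12(1+6)$. □

This gives a precise form, independent of the formula, to the observation in [Xiang 89] that a larger scale does not help: in a random algebra the mean number of classes stays bounded.

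### 4.4 Can ranges be avoided at every step?

The derivations of theorem 3 may use many solutions, auxiliary inputs and intermediate ranges. In $M_{n,3}$ none of these is necessary for values in $P^\circ$.

**Theorem 4** *Let $P=M_{n,3}$ with $n\ge5$. Let $f$ be as in part 1 or 2 of theorem 1, for example any query of theorem 2. Let $g:(P^\circ)^m\to P^\circ$ be arbitrary. Then $f$ has a valid derivation, with no auxiliary inputs and at most eight solutions, which on every $x\in(P^\circ)^m$ is single valued at every step and returns $g(x)$.*

Proof:

On $P^\circ$ we have

$$x*y=\max(1,x+y-N),\qquad x\vee y=\min(N-1,x+y).$$

The plain step $a=i[x_1^N]$ has constant value $N-1$, and its powers give all constants in $P^\circ$.

(1) On $C=\{1,\ldots,N-2\}$ define $u\oplus v=(u\vee v)*a$ and $\neg u=i[u]*a$. Relabel $C$ as $\{0,\ldots,M\}$, where $M=N-3$. These operations become $\min(M,u+v)$ and $M-u$.

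It is classical that they generate all functions on this chain when constants are available. Indeed, $u\ominus v=\neg(\neg u\oplus v)$ equals $\max(0,u-v)$. For a point $k$, the expression

$$\delta=\bigoplus_j\big((u_j\ominus k_j)\oplus(k_j\ominus u_j)\big)$$

vanishes only at $k$. Then $v\ominus(\delta\oplus\cdots\oplus\delta)$, with $M$ copies of $\delta$, equals $v$ at $k$ and $0$ elsewhere. Sums of these give any function.

(2) Return to the original labels. Since $N\ge4$, each $x\in P^\circ$ is determined by the pair

$$x*a=\max(1,x-1),\qquad i[x]*a=\max(1,N-1-x),$$

whose entries lie in $C$. So every map $(P^\circ)^m\to C$ is given by a plain step. Taking inverses, so is every map into $[2,N-1]$.

Choose a plain step $y$ equal to $\max(g,2)$. Choose a plain step $p$ equal to $N-2$ where $g=1$, and to $N-1$ elsewhere. Then $p\vee p=N-1$, and $p/(p\vee p)$ is the single value $N-1$ or $N$ respectively. Hence

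$$u=\big(p/(p\vee p)\big)*y$$

equals $g$ in $P$. Its real value lies in $(0,1)$, and its solution is permitted.

(3) Take the derivation of $f$ in part (2) of the proof of theorem 1. Replace each of its two solutions $s/s'$ by $(s*o)/(s'*a)$. Real values do not change.

The first denominator is plain, so it lies in $P^\circ$, and the first solution is $0$ in $P$. The step $z$ of that proof then equals $a'$ in $P$. So the second denominator also lies in $P^\circ$, and the second solution is $0$ too. Call the last step $t$.

The required derivation ends in $\langle t,u\rangle$. It uses two solutions for $o$, one for $u$, two for $t$, and three more for $\langle t,u\rangle$. Each is single valued. □

## 5 An example

In the network of [Xiang 89], fire ($f$) and tampering ($t$) are the parents of alarm ($a$), and fire is the parent of smoke ($s$). Theorem 2 gives the exact cost of the ten queries tested there.

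| Queries | Least number of solutions |
|---|---|
| $p(s\mid f)$, $p(t\mid s)$ | 0 |
| $p(a\mid f)$, $p(s\mid t)$, $p(a\mid t)$ | 1 |
| $p(f\mid s)$, $p(f\mid a)$, $p(f\mid s\&a)$, $p(t\mid a)$, $p(t\mid s\&a)$ | 2 |

*Table* 1

Here is an optimal derivation of $p(f|s\&a)$, the query for which nine solutions were counted. Let $y_1,\ldots,y_4$ be the joint probabilities of $s\&a$ with $f\&t$, $f\&\overline t$, $\overline f\&t$ and $\overline f\&\overline t$. Each is a plain step. Put

$$\begin{aligned}
z&=i[y_1], & u&=z*\big(y_1\vee(y_2*y_3)\big), & v&=S(z,y_2,y_3),\\
w&=z*y_4, & z'&=i[w], & u'&=z'*\big(w\vee(u*v)\big).
\end{aligned}$$

Two uses of (2) give $zz'(y_1+y_2+y_3+y_4)=u'+S(z',u,v)$. By (3),

$$p(s\&a)=Q\big(z*z',\,u',\,S(z',u,v)\big),\qquad p(f|s\&a)=Q\big(p(s\&a),\,y_1,\,y_2\big).$$

Nine of the 32 algebras of size 8 have no barrier. They include both algebras used in [Xiang 89] to illustrate failure on this query, whose idempotents are $\{e_1,e_5,e_7,e_8\}$ and $\{e_1,e_4,e_7,e_8\}$. Give the labels of $P^\circ$ any numerical reading in $(0,1)$. In each of the nine algebras, some valid derivation returns the label of $P^\circ$ nearest to the true posterior, for all table entries in $P^\circ$. In $M_{8,3}$, eight unambiguous solutions suffice. The remaining 23 algebras fail statement 3 of theorem 3.

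## 6 Conclusion

The number of solutions needed for exact inference does not grow with the network. In binary networks, marginal probabilities need at most one and conditional probabilities at most two. Arbitrary rational calculations need at most three, and none of these bounds can be lowered.

Whether a change of formula can produce every table in a finite algebra is decided by the presence of a barrier. With a barrier, every formula is limited by the classes of the algebra. Without one, an ambiguous or denominator-indifferent answer can always be removed by choosing another valid formula.

These results do not yet give a practical finite calculus. The short derivations of theorem 1 are not claimed to behave well in a finite algebra. Those of theorems 3 and 4 have the desired table built into them, and may be exponentially long in the number of inputs. They show that, without a barrier, an impossibility argument must restrict the formulas by more than their exactness for real probabilities.
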